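# The Optimal Gap of the Transport Neural Tangent Kernel for Small Affine Perturbations of a Density

Claude

*Autonomous unpublished manuscript*

## Abstract

The transport Neural Tangent Kernel (tNTK) of Ryu, Cho and Lopez bounds the posterior Fréchet variance of a generative model from above. The bound is tight to leading order for monotone maps on the line. Many generators produce the same family of distributions, so one may hope that a suitable choice keeps it nearly tight in higher dimension. We study this question for isotropic posteriors of vanishing variance, and for smooth positive densities that depend affinely on $p$ parameters in the unit ball and stay within a factor $1\pm\varepsilon$ of a fixed density. For every output dimension $d\ge3$ and every $\varepsilon\in(0,1)$, we construct such a family on which *every* generator overstates the parameter-averaged variance by a factor of at least $0.84\,p$. We determine the worst-case factor exactly in the limit $\varepsilon\to0$. It equals $p$ when $p\le d$, and is an explicit multiple of $p$ otherwise. In dimension two, for $\varepsilon$ below a universal threshold, some generator is always tight up to a universal constant, whatever the number of parameters. The proofs relate the gap to the extension of vector-valued Lipschitz maps.

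## 1 Introduction

When an experiment returns a whole distribution, choosing the next experiment requires a measure of uncertainty about a predicted distribution. Ryu, Cho and Lopez [1] use the posterior Fréchet variance in Wasserstein space. They bound it by the mean squared sensitivity of the generated samples to the model parameters. This sensitivity is the diagonal of their transport Neural Tangent Kernel (tNTK).

They show that the bound is tight to leading order for monotone maps in dimension one. In higher dimension, the sensitivity also counts divergence-free motion of the samples, which leaves the distribution unchanged. It therefore differs from the Wasserstein information matrix [2, 3]. For affine Gaussian models up to dimension 50, they measure a loss below a factor of two, and they leave the behavior in higher dimensions open.

The Fréchet variance depends only on the predicted distributions, while the tNTK also depends on how samples are produced. A large gap for one generator might thus be repaired by another architecture or training objective. The limit of the approach is the gap that remains for the *best* generator.

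This is a quantitative form of a question of Brenier [4], who asked whether a measure-valued map is a superposition of ordinary maps with the same Dirichlet energy. For one parameter the answer is yes [5]. Lavenant [6, 7] showed that it is no for two or more parameters. His two-atom example, built from the complex square root, has no realization of finite energy at all, so a finite comparison requires a restriction on the family. More recently, Wang, Zhou and Zhang [8] bounded the energy gap for two-parameter families of conditional measures through a Lie-bracket curvature. To our knowledge, the optimal dependence of the ratio on the number of parameters and on the output dimension has not been studied.

We consider small affine perturbations of a smooth positive density, which are the first-order models of parametric families. For $d\ge3$ we find the exact worst-case ratio as the size of the perturbation tends to zero, and it grows linearly in the number of parameters. For $d=2$ it is bounded by a universal constant. The hard families are mixtures of fixed clusters over a faint background, and only the cluster proportions vary.

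We first recall the tNTK and the facts we need about Lipschitz extension (Section 2). We then express the Fréchet variance through fluxes and give a lattice example (Section 3). Finally, we state the sharp lower bound, the matching construction, the planar bound, and a consequence for trained conditional models (Section 4).

## 2 Background

### 2.1 Generators and the Transport NTK

We suppress the conditioning input until Section 4.4. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. Let $\Theta$ be the open unit ball of $\mathbb R^p$, with Lebesgue measure normalized to have mass one.

A *generator* of a family $(\mu_\theta)_{\theta\in\Theta}$ on $\mathbb R^d$ is a jointly measurable map $(\theta,y)\mapsto T_\theta(y)$ that is $C^1$ in $\theta$ and satisfies $T_\theta\#\nu=\mu_\theta$ for all $\theta\in\Theta$. The latent law $\nu$ is arbitrary, and no regularity in $y$ is required. The sensitivity matrix is
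$$G_\theta=\int D_\theta T_\theta(y)^\top D_\theta T_\theta(y)\,d\nu(y),$$
and $\operatorname{Tr}G_\theta$ is the diagonal of the tNTK.

For a posterior $\theta\sim\mathcal N(\hat\theta,\Sigma)$, the Fréchet variance is $V_F=\inf_\pi\mathbb E\,W_2^2(\mu_\theta,\pi)$. Under second-order regularity assumptions, Theorem 1 of [1] gives
$$V_F\le\operatorname{Tr}(G_{\hat\theta}\Sigma)+O(\|\Sigma\|_{\rm op}^{3/2}).\tag{1}$$
We take $\Sigma=\sigma^2I$, the choice that leads to the tNTK. Outside $\Theta$, the family may be extended in any measurable way with polynomially growing second moments. The extension does not affect the leading order as $\sigma\to0$.

### 2.2 Lipschitz Extension

**General spaces.** Real-valued Lipschitz functions extend from any subset of a metric space without loss. For maps into $\mathbb R^p$, the loss can be of order $\sqrt p$. The classical argument averages an extension into a linear projection [9, 10] and uses the projection constant of Euclidean space [11, 12]. We adapt it to the Frobenius norm of the derivative.

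**Planar graphs.** We use the following theorem of Lee and Naor [13].

> There is a universal constant $L\ge1$ such that, in every finite connected planar graph with positive edge lengths and the shortest-path metric, every 1-Lipschitz map from a set of vertices into a Banach space has an $L$-Lipschitz extension to all vertices.

## 3 Fréchet Variance of Affine Families

### 3.1 Variance as the energy of a flux

**Definition 1.** For $0<\varepsilon<1$, an *$\varepsilon$-affine family* is a family of densities
$$\mu_\theta=(1+\theta\cdot f)\,\rho,\qquad\theta\in\Theta.$$
Here $\rho$ is a smooth, strictly positive probability density on $\mathbb R^d$ with finite second moment. The function $f\in C_c^\infty(\mathbb R^d;\mathbb R^p)$ is not identically zero, and satisfies $\int f\rho=0$ and $|f|\le\varepsilon$.

A *flux* for the family is a field $J\in C_c^\infty(\mathbb R^d;\mathbb R^{d\times p})$ with $-\operatorname{div}J=f\rho$, the divergence being taken column by column. The usual linearization of $W_2$ takes the following form.

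**Proposition 1 (Leading-order variance).** *For every $\varepsilon$-affine family and every $\hat\theta\in\Theta$,*
$$v(\hat\theta):=\lim_{\sigma\to0}\frac{V_F}{\sigma^2}=\inf_{J\text{ flux}}\int\frac{|J|^2}{\mu_{\hat\theta}}\in(0,\infty).$$
*In particular, $v(0)/(1+\varepsilon)\le v(\hat\theta)\le v(0)/(1-\varepsilon)$.*

The proof is given in Appendix A. At one prescribed parameter $\hat\theta$, the bound (1) can be made nearly tight. Indeed, transporting $\mu_{\hat\theta}$ to $\mu_\theta$ along the segment between them, with flux $J(\theta-\hat\theta)$, gives $\operatorname{Tr}G_{\hat\theta}=\int|J|^2/\mu_{\hat\theta}$. The question is whether one generator can serve all parameter values, so we define
$$\operatorname{gap}(T)=\frac{\int_\Theta\operatorname{Tr}G_\theta\,d\theta}{\int_\Theta v(\theta)\,d\theta}.$$

### 3.2 A lattice example

From now on, $m=\min(p,d)$. Place tight clusters at the points of $\{0,\dots,n\}^d$, and add a nearly uniform background of small mass $\kappa$. For $i\le m$, let $\theta_i$ shift the cluster proportions along the $i$-th axis.

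Informally, each of these parameters drives mass through the background. In Proposition 1, each may use the whole background, so the variance is of order $m/\kappa$. An individual sample, however, lies in a cluster for most values of $\theta$. It is in transit only on thin layers of parameter space, and on a thin layer it responds only to the normal direction. The $m$ directions must therefore share the background, which raises the cost to order $m^2/\kappa$.

**Proposition 2 (Lattice of clusters).** *For all $p,d\ge1$, $\varepsilon\in(0,1)$ and $K<m$, there is an $\varepsilon$-affine family, with clusters at the points of a cubic lattice, all of whose generators satisfy $\operatorname{gap}(T)\ge K$.*

The proof appears in Appendix B.2.

## 4 The Optimal Gap

Let $c_k=(\mathbb E|\xi|)^2/k$ for $\xi\sim\mathcal N(0,I_k)$, and put
$$\Gamma_{p,d}=p\,\frac{c_m}{c_p}.$$
If $g$ is uniform on the unit sphere of $\mathbb R^p$, then
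$$\sqrt{\Gamma_{p,d}}=\max\big\{p\,\mathbb E|Mg|:\ M\in\mathbb R^{d\times p},\ |M|=1\big\}.\tag{2}$$
To see this, note that $\mathbb E|Mg|$ is a symmetric concave function of the $m$ squared singular values of $M$. It is largest when they all equal $1/m$, and its value is then $\sqrt{c_m/(pc_p)}$.

By (2), $\Gamma_{p,d}$ is nondecreasing in $d$. It equals $p$ for $d\ge p$. Since $c_p\le1$ and $c_3=8/(3\pi)$, we have
$$0.84\,p<\Gamma_{p,d}\le p\qquad\text{for all }d\ge3.$$

### 4.1 A lower bound for every generator

**Theorem 1 (Lower bound).** *Let $d\ge3$, $p\ge1$, $\varepsilon\in(0,1)$ and $K<\Gamma_{p,d}$. There is an $\varepsilon$-affine family on $\mathbb R^d$ with $p$ parameters all of whose generators satisfy $\operatorname{gap}(T)\ge K$.*

We derive the theorem from three lemmas about the following object.

**Definition 2.** A *configuration* consists of:

- a finite-dimensional normed space $Z$ and a linear map $\iota:\mathbb R^p\to Z$ with $\|\iota\xi\|\ge|\xi|$;
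- a smooth bounded map $R:\mathbb R^d\to Z$ with bounded derivative;
- a finite union $U$ of disjoint open balls, on each of which $R$ is constant with value in $\iota(\mathbb R^p)$.

We write $a(z)=\|DR(z)\|_{\rm op}$. We set $\Psi=\iota^{-1}\circ R$ on $U$ and $\Psi=0$ elsewhere.

The balls will carry the clusters. Call $J\in C_c^\infty(\mathbb R^d;\mathbb R^{d\times p})$ *admissible* if $\operatorname{div}J$ is supported in $U$, and put $\beta(J)=-\int\Psi\cdot\operatorname{div}J$. A *background* is a smooth positive probability density $w$ with finite second moment. When $\beta(J)>0$, define
$$Q(J,w)=\frac{\beta(J)^2}{\big(\int a^2w\big)\big(\int|J|^2/w\big)}.$$

**Lemma 1 (From configurations to families).** *Let $J$ be admissible with $\beta(J)>0$, let $w$ be a background, and let $K<Q(J,w)$. For every $\varepsilon\in(0,1)$, there is an $\varepsilon$-affine family with $f$ supported in $U$ all of whose generators satisfy $\operatorname{gap}(T)\ge K$.*

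For $\lambda>0$, a *$\lambda$-extension* is a Lipschitz map $H:\mathbb R^d\to\mathbb R^p$ with $H=\Psi$ on $U$ and $|\nabla H|\le\lambda a$ almost everywhere.

**Lemma 2 (Duality).** *If a configuration has no $\lambda$-extension, then there are an admissible $J$ and a background $w$ with $\beta(J)>0$ and $Q(J,w)>\lambda^2$.*

**Lemma 3 (An obstruction to extension).** *For $d\ge3$ and $0<\lambda<\sqrt{\Gamma_{p,d}}$, some configuration has no $\lambda$-extension.*

The proofs are given in Appendix B. Theorem 1 follows by choosing $\lambda>0$ with $K<\lambda^2<\Gamma_{p,d}$ and applying the three lemmas in reverse order.

### 4.2 A matching generator

**Theorem 2 (Upper bound).** *Let $p,d\ge1$, $\varepsilon\sqrt p<1$ and $K>\frac{1+\varepsilon}{1-\varepsilon\sqrt p}\,\Gamma_{p,d}$. Every $\varepsilon$-affine family has a generator, smooth in $\theta$, with $\operatorname{Tr}G_\theta\le Kv(\theta)$ for all $\theta\in\Theta$.*

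The proof appears in Appendix C.1. Each sample of this generator depends on a single linear combination of the parameters. Its latent variable is an index together with a point of $\mathbb R^d$, which can be obtained as a measurable function of Gaussian noise. Theorems 1 and 2 give the exact constant.

**Corollary 1.** *For $d\ge3$ and $p\ge1$,*
$$\lim_{\varepsilon\to0}\ \sup_{\varepsilon\text{-affine families}}\ \inf_{\text{generators }T}\operatorname{gap}(T)=\Gamma_{p,d}.$$

### 4.3 Planar outputs

The proof of Lemma 3 joins many sets of points by wires that must not cross. Its restriction to $d\ge3$ cannot be removed.

**Theorem 3 (Dimension two).** *Let $L$ be the constant of Section 2.2, and let $\varepsilon\le1/(2L)$. For every $p$, every $\varepsilon$-affine family on $\mathbb R^2$ has a generator, smooth in $\theta$, with $\operatorname{Tr}G_\theta\le13L^2\,v(\theta)$ for all $\theta\in\Theta$.*

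The proof appears in Appendix C.2. By Proposition 2, the constant $13L^2$ cannot be replaced by a number below 2.

### 4.4 Trained conditional models

In a conditional model, the average over parameters can be replaced by an average over conditions at one fixed parameter.

**Corollary 2.** *Take $K$ and the family from Theorem 1, and regard $x\in\Theta$ as a condition with output law $\mu_x$. Suppose a model $T(x)(y)=F(Wx+b_{\rm in},y)$ produces $\mu_x$ exactly for all $x\in\Theta$. Assume that $F$ is $C^1$ in its first argument, with second moments growing at most polynomially in that argument. Let the posterior perturb only $b_{\rm in}$, with covariance $\Sigma=\sigma^2WW^\top$. Then $V_F(x)=\sigma^2v(x)+o(\sigma^2)$ for each $x\in\Theta$, whereas*
$$\int_\Theta\operatorname{Tr}\big(G(x)\Sigma\big)\,dx\ \ge\ K\sigma^2\int_\Theta v(x)\,dx.$$

*Proof.* Adding $\sigma W\xi$ to the bias is the same as adding $\sigma\xi$ to $x$. Hence Proposition 1 gives $V_F(x)$, and $\operatorname{Tr}(G(x)\Sigma)=\sigma^2\int|D_xT(x)(y)|^2d\nu(y)$. Apply Theorem 1 to the generator $x\mapsto T(x)$. ∎

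## 5 Discussion

For small affine perturbations, the worst-case accuracy of the best tNTK has three regimes. It is exact on the line [1], within a universal constant in the plane, and off by a factor proportional to $p$ from dimension three on. Since Theorem 1 covers all generators, no change of architecture or training objective removes this loss while reproducing the family. A tighter bound must change the quadratic form itself, as the tangent projection suggested in [1] does.

The lower bound is a worst-case statement. Its families depend on $\varepsilon$ and $K$, have many clusters and a faint background, and we do not estimate the number of clusters. It concerns the size of the variance bound and does not imply that tNTK acquisition performs poorly on typical data. The optimal planar constant for $p\ge3$ remains open.

## Supplementary Materials

- Appendix A: fluxes and the proof of Proposition 1.
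- Appendix B: the lower bounds (Lemmas 1–3 and Proposition 2).
- Appendix C: the upper bounds (Theorems 2 and 3).

For $\phi:\mathbb R^d\to\mathbb R^p$, we regard $\nabla\phi$ as a $d\times p$ matrix. We write $M:J$ for the Frobenius inner product.

## A Fluxes and the Fréchet Variance

We use two standard facts.

**(F1)** If $r$ is smooth, has integral zero, and is compactly supported in an open cube, then $r=\operatorname{div}j$ for a smooth field $j$ compactly supported in that cube, with $\|j\|_\infty\le C\|r\|_\infty$. The constant depends only on $d$ and the side length.

To see this, fix smooth bumps $\zeta_i$ of integral one on the sides of the cube. Put $r_i=\zeta_1(z_1)\cdots\zeta_i(z_i)\int r\,dz_1\cdots dz_i$, so that $r_0=r$ and $r_d=0$. Let $j_i$ be the primitive of $r_{i-1}-r_i$ in the variable $z_i$, starting from $-\infty$. In particular, every $\varepsilon$-affine family has a flux.

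**(F2)** A locally integrable field on $\mathbb R^d$ that annihilates all divergence-free test fields is a weak gradient (de Rham's lemma).

**Proof of Proposition 1.** Write $\mu=\mu_{\hat\theta}$ and $\theta=\hat\theta+\sigma\xi$, and let $\mathcal E$ be the infimum in the statement. Let $A=\{|\xi|\le\sigma^{-1/2}\}$. On $A$, for small $\sigma$, the segment from $\hat\theta$ to $\theta$ lies in $\Theta$, and all densities along it equal $(1+o(1))\mu$ uniformly.

**Step 1: Upper bound.** For any flux $J$, the Benamou–Brenier formula [14] gives, on $A$,
$$W_2^2(\mu_\theta,\mu)\le(1+o(1))\,\sigma^2\int|J\xi|^2/\mu.$$
The complement of $A$ contributes $o(\sigma^2)$ to the expectation. Hence $\limsup V_F/\sigma^2\le\mathcal E$.

**Step 2: Lower bound by test functions.** Choose $\pi$ with $D^2:=\mathbb EW_2^2(\mu_\theta,\pi)\le V_F+\sigma^3$, so that $D=O(\sigma)$. Fix $\phi\in C_c^\infty(\mathbb R^d;\mathbb R^p)$. Taylor's formula under an optimal coupling gives, on $A$,
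$$\int\xi\cdot\phi\,d(\mu_\theta-\pi)\le\|(\nabla\phi)\xi\|_{L^2(\mu_\theta)}W_2(\mu_\theta,\pi)+C_\phi\,\sigma^{-1/2}W_2^2(\mu_\theta,\pi).$$
Take expectations over $A$. Since $\mathbb E[\xi1_A]=0$ and $\mathbb E[\xi\xi^\top1_A]=(1-o(1))I$, Cauchy–Schwarz yields
$$\int\phi\cdot f\rho\le\|\nabla\phi\|_{L^2(\mu)}\liminf_{\sigma\to0}\frac{\sqrt{V_F}}{\sigma}.\tag{3}$$

**Step 3: Duality.** Let $u$ be the element of least norm in the $L^2(\mu)$-closure of the affine space $\{J/\mu: J\text{ a flux}\}$. Then $\|u\|^2=\mathcal E$, and $\int\phi\cdot f\rho=\int\nabla\phi:u\,d\mu$ for all test functions $\phi$. In particular $u\ne0$.

By minimality, $u$ annihilates divergence-free test fields, so it is a weak gradient by (F2). Truncate each component of its potential, multiply by a slowly varying cutoff, and mollify. Since $\mu$ is a finite measure with a positive smooth density, this gives test functions with $\nabla\phi_n\to u$ in $L^2(\mu)$. Substituting them in (3) proves $\liminf V_F/\sigma^2\ge\mathcal E$. ∎

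## B Lower Bounds

### B.1 Proof of Lemma 1

The first step is a version of the lower bound for multiphase transition layers [15].

**Step 1: An inequality for one sample.** Fix $\chi\in C_c^1(\Theta)$ with $0\le\chi\le1$, and fix $\delta>0$. We claim that there is a constant $C$ such that every $F\in C^1(\Theta;\mathbb R^d)$ satisfies
$$-\int_\Theta\nabla\chi\cdot\Psi(F)\le\int_\Theta a(F)\,|DF|+\delta+C\int_\Theta1_{\{F\notin U\}}.\tag{4}$$

For a unit vector $g\in\mathbb R^p$, the functional $\iota\xi\mapsto g\cdot\xi$ has norm at most one. Extend it to $Z$ by Hahn–Banach and compose with $R$. This gives a smooth bounded function $\psi_g$ with $|\nabla\psi_g|\le a$ everywhere and $\psi_g=g\cdot\Psi$ on $U$.

Suppose that $F_n$ violates (4) with $C=n$. The left side of (4) is bounded independently of $F$. So the measures $\tau_n=a(F_n)|DF_n|\,d\theta$ have bounded mass, and the measure of $\{F_n\notin U\}$ tends to zero.

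For each $g$, the functions $\psi_g(F_n)$ are bounded in $BV(\Theta)$, and $\psi_g(F_n)-g\cdot\Psi(F_n)\to0$ in $L^1$. Apply $BV$ compactness to the coordinate vectors $g$. Along a subsequence, $\Psi(F_n)\to u$ in $L^1$ for some $u\in BV(\Theta;\mathbb R^p)$, and $\tau_n\to\tau$ weakly-$*$. The map $u$ takes finitely many values, because $\Psi$ does.

For every unit $g$, we have $\psi_g(F_n)\to g\cdot u$ in $L^1$, and so $|D(g\cdot u)|\le\tau$. Using a countable dense set of $g$, we obtain $Du=M\tau$ with $\|M\|_{\rm op}\le1$ almost everywhere for $\tau$.

The derivative of a finite-valued $BV$ map consists only of its jump part, whose density is the tensor product of the jump and the normal [16, Section 4.4]. Thus $M$ has rank at most one, and $\operatorname{Tr}M\le1$. Consequently,
$$-\int\nabla\chi\cdot u=\int\chi\operatorname{Tr}M\,d\tau\le\tau(\Theta)\le\liminf_n\tau_n(\Theta).$$
But the violated inequalities give $-\int\nabla\chi\cdot u\ge\limsup_n\tau_n(\Theta)+\delta$. This contradiction proves (4).

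**Step 2: The family.** Decreasing $\varepsilon$ only strengthens the conclusion, so assume $K<(1-\varepsilon)Q(J,w)$. Put $b=-\operatorname{div}J$. Choose a probability density $\rho_U\in C_c^\infty(U)$ that is positive on the support of $b$, and choose $s>0$ with $s|b|\le\varepsilon\rho_U/2$. For $0<\kappa\le1/2$, set
$$\rho=(1-\kappa)\rho_U+\kappa w,\qquad f=sb/\rho.$$
This is an $\varepsilon$-affine family with flux $sJ$. By Proposition 1,
$$v(\theta)\le\frac{s^2}{(1-\varepsilon)\kappa}\int|J|^2/w\qquad\text{for all }\theta\in\Theta.\tag{5}$$

**Step 3: Averaging over the latent variable.** Outside $U$ we have $\mu_\theta=\kappa w$, and inside $U$ we have $a=0$. Therefore $\mu_\theta(U^c)\le\kappa$ and $\int a^2d\mu_\theta=\kappa\int a^2w$. Also, $\theta\mapsto\int\Psi\,d\mu_\theta$ is affine, with divergence $s\beta(J)$.

Let $T$ be any generator. Apply (4) to $F(\theta)=T_\theta(y)$ and integrate in $y$. Fubini's theorem and Cauchy–Schwarz give
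$$s\beta(J)\int\chi\le\Big(\kappa\int a^2w\Big)^{1/2}\Big(\int_\Theta\operatorname{Tr}G_\theta\,d\theta\Big)^{1/2}+\delta+C\kappa.$$
Together with (5), this yields
$$\operatorname{gap}(T)\ge(1-\varepsilon)\,Q(J,w)\Big(\int\chi-\frac{\delta+C\kappa}{s\beta(J)}\Big)_+^2.$$
Neither $s$ nor $C$ depends on $\kappa$ or $T$. Choose $\int\chi$ close to one, then $\delta$ small, and finally $\kappa$ small. ∎

### B.2 Proof of Proposition 2

For $\eta\in(0,1)$, fix a smooth *staircase* $S:\mathbb R\to\mathbb R$ with
$$S(t+1)=S(t)+1,\qquad S=0\text{ near }0,\qquad0\le S'\le1+\eta.$$
Fix also a nonnegative $\zeta\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. Let $P$ be the $d\times p$ matrix with $m$ ones on the diagonal and zeros elsewhere.

The function $S_n=\min(\max(S,0),n)$ is smooth. Take $Z=\mathbb R^p$, $\iota=\mathrm{id}$ and
$$R(z)=(S_n(z_1),\dots,S_n(z_m),0,\dots,0).$$
Let $U$ consist of balls of a fixed small radius around the points of $\{0,\dots,n\}^d$. This is a configuration with $a\le1+\eta$.

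Choose $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$ and $\int\varphi\ge1-\eta$. Put $J_0(z)=\varphi(z/n)P$, so that $\operatorname{div}J_0=O(1/n)$. For each lattice point $k$, subtract from $\zeta(\cdot-k)\operatorname{div}J_0$ a bump of fixed shape, supported in the ball around $k$, with the same integral. By (F1), the difference is the divergence of a field of size $O(1/n)$ supported in $k+(-1,1)^d$.

Subtracting these fields from $J_0$ gives, for large $n$, an admissible $J=J_0+O(1/n)$ supported in $[0,n]^d$. Since $S'$ is periodic with mean one,
$$\beta(J)=\int\nabla R:J=\Big(m\int\varphi+o(1)\Big)n^d.$$
Choose a background with $w\ge(1-\eta)n^{-d}$ on $[0,n]^d$. Then $\int|J|^2/w\le(m+o(1))n^{2d}/(1-\eta)$, and so
$$Q(J,w)\ge m\,\frac{(1-\eta)^3}{(1+\eta)^2}-o(1).$$
Take $\eta$ small, then $n$ large, and apply Lemma 1. ∎

### B.3 Proof of Lemma 2

**Step 1: The field.** Suppose that $\beta(J)\le\lambda\int a|J|$ for every admissible $J$. By Hahn–Banach in $L^1(a\,dz)$, there is a measurable field $M$ with $|M|\le\lambda a$ and $\int M:J=\beta(J)$ for all admissible $J$.

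Divergence-free test fields are admissible and have $\beta=0$. By (F2), $M=\nabla H$ for a Lipschitz map $H$. By (F1), every $b\in C_c^\infty(U;\mathbb R^p)$ of integral zero equals $-\operatorname{div}J$ for an admissible $J$, and therefore $\int(H-\Psi)\cdot b=0$. Hence $H-\Psi$ is one constant on all of $U$. Subtracting this constant gives a $\lambda$-extension, contrary to the assumption.

Thus some admissible $J$ satisfies $\beta(J)>\lambda\int a|J|$.

**Step 2: The background.** Let $\gamma$ be the standard Gaussian density, and put $w_\eta=|J|/(a+\eta)+\eta\gamma$. Then
$$\int a^2w_\eta\le\int a|J|+\eta\|a\|_\infty^2,\qquad\int|J|^2/w_\eta\le\int(a+\eta)|J|.$$
Replace $w_\eta$ by a smooth function within a factor $1\pm\eta$ of it, and normalize it to have mass one. Normalization does not change the product of the two integrals. For small $\eta$, this background satisfies $Q(J,w)>\lambda^2$. ∎

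### B.4 Proof of Lemma 3

**Step 1: The normed space.** Let $B_k=PO_k$, with $P$ as in Appendix B.2 and $O_1,O_2,\dots$ independent Haar-distributed orthogonal $p\times p$ matrices. Then $|B_k|=\sqrt m$. By the law of large numbers and equicontinuity,
$$\frac1N\sum_{k\le N}|B_k\xi|\longrightarrow\mathbb E|Pg|=\frac{\sqrt{m\,\Gamma_{p,d}}}{p}$$
almost surely, uniformly over unit vectors $\xi$. Fix a realization with $N$ large, approximate by rational matrices, and clear a common denominator. We obtain integer $d\times p$ matrices $B_1,\dots,B_N$ and $\eta\in(0,1)$ such that
$$p\alpha>(1+\eta)^2\lambda\sum_k|B_k|,\qquad\text{where }\alpha=\min_{|\xi|=1}\sum_k|B_k\xi|.\tag{6}$$

Let $Z=(\mathbb R^d)^N$ with norm $\|q\|=\sum_k|q_k|$, and let $\mathcal L$ be its integer lattice. Let $E_k:\mathbb R^d\to Z$ be the inclusion of the $k$-th factor. Put $B=\sum_kE_kB_k$ and $\iota=B/\alpha$. Then $\|\iota\xi\|\ge|\xi|$ and $B\mathbb Z^p\subset\mathcal L$.

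**Step 2: Cubes and wires.** Fix an integer $n\ge2d/\eta$ and a staircase $S$ as in Appendix B.2. For each integer $r\ge1$ we build a configuration.

For every $k\le N$ and every $q\in\mathcal L$ with $\|q\|\le r$, place a cube $o_{q,k}+[0,n]^d$ in $\mathbb R^d$, keeping these closed cubes disjoint. Near this cube, define
$$R(o_{q,k}+z)=q+E_k\big(S(z_1),\dots,S(z_d)\big).$$
If $z$ is an integer point on the boundary of $[0,n]^d$, call $o_{q,k}+z$ a *port* with *label* $q+E_kz$. Near each port, $R$ is constant and equal to the label.

For each label, join all ports with that label by a *wire*: a connected finite union of segments that meets the cubes only at those ports. Wires with different labels can be chosen disjoint. Indeed, first attach short disjoint outward segments to all ports, and then join their free ends one at a time. This is possible because, for $d\ge3$, the complement of the cubes stays connected when finitely many segments are removed.

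Near each wire, define $R$ to be its label. The two prescriptions agree near the ports, so they define a smooth map on a neighborhood of the cubes and wires. A cutoff extends it to a smooth compactly supported map on $\mathbb R^d$. Let $U$ consist of small balls around the ports whose labels lie in $B\mathbb Z^p$.

This is a configuration with $a\le1+\eta$ on the cubes and $a=0$ near the wires. Around a port with label $B\xi$, we have $\Psi=\alpha\xi$.

**Step 3: An extension gives a map on the lattice.** Suppose that for every $r$ this configuration has a $\lambda$-extension $H$, and put $\lambda'=(1+\eta)\lambda$. Since $H$ is constant on each wire, it defines a function $h$ of the labels. It is also $\lambda'$-Lipschitz on each cube. Hence
$$h(B\xi)=\alpha\xi,\qquad|h(q+E_ke_i)-h(q)|\le\lambda',\tag{7}$$
for $\xi\in\mathbb Z^p$ and $q\in\mathcal L$ with $\|B\xi\|\le r$ and $\|q\|\le r$.

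Let $\mathcal F_i=\{z\in\{0,\dots,n-1\}^d:z_i=0\}$. Let $M_k(q)$ be the $p\times d$ matrix whose $i$-th column is
$$\frac1{n^{d-1}}\sum_{z\in\mathcal F_i}\frac{h(q+E_kz+nE_ke_i)-h(q+E_kz)}{n}.$$
The mean of the Jacobian of $H$ over the cube $(q,k)$ has Frobenius norm at most $\lambda'$. Its $i$-th column is the mean difference quotient between the two faces normal to $e_i$. Rounding the points of these faces down to integer points gives the $i$-th column of $M_k(q)$, with error at most $2\lambda'\sqrt d/n$. Therefore
$$|M_k(q)|\le\lambda'(1+2d/n)\le(1+\eta)^2\lambda.\tag{8}$$

By (7), the values of $h$ at each lattice point stay bounded as $r\to\infty$. A diagonal subsequence converges to a map $h:\mathcal L\to\mathbb R^p$ satisfying (7) and (8) everywhere.

**Step 4: Averaging.** We follow Lindenstrauss's linearization argument [9]. Let $\mathsf m_1$ and $\mathsf m_2$ be translation-invariant means on the abelian groups $\mathbb Z^p$ and $\mathcal L$. For a bounded function $u$ on $\mathcal L$, put
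$$\mathsf m(u)=\mathsf m_2\Big(q\mapsto\mathsf m_1\big(\xi\mapsto u(q+B\xi)\big)\Big).$$
This is again a translation-invariant mean on $\mathcal L$, and we apply it coordinatewise.

By (7), the increment $h(\cdot+t)-h$ is bounded for each $t\in\mathcal L$. Set $A(t)=\mathsf m(h(\cdot+t)-h)$. Invariance makes $A$ additive, so it extends to a linear map $Z\to\mathbb R^p$.

For fixed $q$, the function $\xi\mapsto h(q+B\xi)-\alpha\xi$ is bounded by (7), so its increments have $\mathsf m_1$-mean zero. It follows that $AB=\alpha I_p$. Invariance also gives $\mathsf m(M_k)=AE_k$. A mean lies in the closed convex hull of the values, so (8) gives $|AE_k|\le(1+\eta)^2\lambda$. Therefore
$$p\alpha=\operatorname{Tr}(AB)=\sum_k\operatorname{Tr}(AE_kB_k)\le(1+\eta)^2\lambda\sum_k|B_k|.$$
This contradicts (6). Hence, for some $r$, the configuration has no $\lambda$-extension. ∎

## C Upper Bounds

Both theorems use the following construction. It divides the base density among parameter directions and moves each part by Moser's flow [17].

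**Lemma 4 (One direction per sample).** *Consider an $\varepsilon$-affine family. Suppose that unit vectors $g_1,\dots,g_N\in\mathbb R^p$ and fields $j_1,\dots,j_N\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ satisfy*
$$f\rho=-\sum_kg_k\operatorname{div}j_k,\qquad\sum_k|\operatorname{div}j_k|\le\tau\rho,\qquad\tau<1.$$
*For every $C>\frac1{1-\tau}\int\big(\sum_k|j_k|\big)^2/\rho$, there is a generator, smooth in $\theta$, with $\operatorname{Tr}G_\theta\le C$ on $\Theta$.*

*Proof.* For $0<\delta<(1-\tau)/N$, define the smooth functions
$$q_k=\sqrt{(\operatorname{div}j_k/\rho)^2+\delta^2},\qquad\omega_k=\frac{\sqrt{|j_k|^2+\delta^2}}{\sum_l\sqrt{|j_l|^2+\delta^2}},\qquad\rho_k=\Big(q_k+\big(1-\textstyle\sum_lq_l\big)\omega_k\Big)\rho.$$
Then $\sum_k\rho_k=\rho$. For $|t|\le1$,
$$\rho_{k,t}:=\rho_k-t\operatorname{div}j_k\ge(1-\tau-N\delta)\,\omega_k\rho>0.$$
The velocity $j_k/\rho_{k,t}$ is smooth and compactly supported, and it solves the continuity equation for $\rho_{k,t}$. Its flow $\Phi^k_t$ therefore pushes $\rho_k$ to $\rho_{k,t}$.

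Draw $(k,z)$ with law $\rho_k(z)\,dz$, and put $T_\theta(k,z)=\Phi^k_{g_k\cdot\theta}(z)$. The output density is $\sum_k\rho_{k,g_k\cdot\theta}=\mu_\theta$, and
$$\operatorname{Tr}G_\theta=\sum_k\int\frac{|j_k|^2}{\rho_{k,g_k\cdot\theta}}\le\frac1{1-\tau-N\delta}\int\frac{\big(\sum_k|j_k|\big)\big(\sum_l|j_l|+N\delta\big)}{\rho}.$$
This is at most $C$ for small $\delta$. ∎

### C.1 Proof of Theorem 2

Fix a flux $J$ and $\delta>0$. Let $g_1,\dots,g_N$ be the columns of $N/p$ independent Haar-distributed orthogonal matrices, so that $\frac pN\sum_kg_kg_k^\top=I$. By (2), the law of large numbers and compactness, there is a realization with
$$\frac pN\sum_k|Mg_k|\le\big(\sqrt{\Gamma_{p,d}}+\delta\big)|M|\qquad\text{for all }M\in\mathbb R^{d\times p}.$$
Put $j_k=\frac pNJg_k$. Then $-\sum_kg_k\operatorname{div}j_k=f\rho$, and Cauchy–Schwarz gives
$$\sum_k|\operatorname{div}j_k|=\frac pN\sum_k|g_k\cdot f|\,\rho\le\varepsilon\sqrt p\,\rho.$$
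Lemma 4 provides a generator with
$$\operatorname{Tr}G_\theta\le\frac{\big(\sqrt{\Gamma_{p,d}}+\delta\big)^2}{1-\varepsilon\sqrt p}\int\frac{|J|^2}{\rho}+\delta.$$
Choose $\int|J|^2/\rho$ close to $v(0)$ and $\delta$ small, and use $v(0)\le(1+\varepsilon)v(\theta)$. ∎

### C.2 Proof of Theorem 3

The first step dualizes the Lee–Naor theorem. The same kind of duality underlies flow sparsifiers [18, 19].

**Step 1: Path decomposition of a planar vector flow.** Let $(V,E)$ be a finite connected planar graph, with each edge $e$ oriented from $e^-$ to $e^+$. Given vectors $I_e\in\mathbb R^p$, put $b=\sum_eI_e(\delta_{e^+}-\delta_{e^-})$.

We claim that there are vectors $s_\pi\in\mathbb R^p$, indexed by the simple paths $\pi$ from a vertex $\pi^-$ to a different vertex $\pi^+$, such that
$$b=\sum_\pi s_\pi(\delta_{\pi^+}-\delta_{\pi^-}),\qquad\sum_{\pi\ni e}|s_\pi|\le L|I_e|,\qquad\sum_{\pi:\,u\in\{\pi^-,\pi^+\}}|s_\pi|\le L|b_u|\tag{9}$$
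for all $e\in E$ and $u\in V$. Paths may traverse edges in either direction.

Call the last two sums the *loads* of a representation of $b$. The vectors in $\mathbb R^E\times\mathbb R^V$ that dominate the loads of some representation form a nonempty, closed, convex and upward-closed set. If (9) cannot be met, strict separation gives weights $\ell_e,r_u\ge0$ with
$$\min_s\sum_\pi|s_\pi|\big(\ell(\pi)+r_{\pi^-}+r_{\pi^+}\big)>L\Big(\sum_e\ell_e|I_e|+\sum_ur_u|b_u|\Big).\tag{10}$$
Here the minimum is over representations of $b$, and $\ell(\pi)=\sum_{e\in\pi}\ell_e$. After increasing the weights slightly, we may assume that they are positive.

The left side of (10) is a quotient norm of $b$. By duality, it equals $\sum_u\Psi(u)\cdot b_u$ for some $\Psi:V\to\mathbb R^p$ satisfying
$$|\Psi(\pi^+)-\Psi(\pi^-)|\le\ell(\pi)+r_{\pi^-}+r_{\pi^+}\qquad\text{for all }\pi.$$
Give each edge $e$ the length $\ell_e$, and attach to each vertex $u$ a new leaf $u'$ by an edge of length $r_u$. The graph remains planar, and $u'\mapsto\Psi(u)$ is 1-Lipschitz on the new leaves. Let $H$ be an $L$-Lipschitz extension. Then
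$$\sum_u\Psi(u)\cdot b_u=\sum_u\big(H(u')-H(u)\big)\cdot b_u+\sum_e\big(H(e^+)-H(e^-)\big)\cdot I_e.$$
This is at most the right side of (10), a contradiction. The claim follows.

**Step 2: Discretizing a flux.** Fix a flux $J$ and a square containing its support in the interior. Take the grid graph formed by the points of $h\mathbb Z^2$ in this square, and let $Q_u$ be the cell of side $h$ centered at $u$. Let $I_e\in\mathbb R^p$ be the flow of $J$ from $Q_{e^-}$ to $Q_{e^+}$ through their common side. For small $h$, the divergence theorem gives $b_u=\int_{Q_u}f\rho$. Choose vectors $s_\pi$ as in (9).

With $\zeta$ as in Appendix B.2, define
$$\zeta_u(z)=h^{-2}\zeta\Big(\frac{z-u}h\Big),\qquad j_e=(e^+-e^-)\int_0^1\zeta_{e^-+t(e^+-e^-)}\,dt.$$
Then $-\operatorname{div}j_e=\zeta_{e^+}-\zeta_{e^-}$ and $\sum_e|j_e|\le2/h$.

For $s_\pi\ne0$, put $g_\pi=s_\pi/|s_\pi|$ and $j_\pi=|s_\pi|\sum_{e\in\pi}\pm j_e$, with signs given by the direction of traversal. By (9) and the uniform continuity of $J$ and $f\rho$, as $h\to0$,
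$$-\sum_\pi g_\pi\operatorname{div}j_\pi=\sum_ub_u\zeta_u=f\rho+o(1),$$
$$\sum_\pi|\operatorname{div}j_\pi|\le L\sum_u|b_u|\zeta_u\le L|f|\rho+o(1),$$
$$\sum_\pi|j_\pi|\le L\sum_e|I_e||j_e|\le2L|J|+o(1).$$
All errors are uniform and supported in a fixed square, on which $\rho$ is bounded below.

**Step 3: Conclusion.** The error in the first relation is smooth and has integral zero. By (F1), we can cancel it exactly by adding $p$ further fields, with the coordinate vectors of $\mathbb R^p$ as directions. These fields and their divergences are uniformly $o(1)$ and supported in a fixed square.

Lemma 4 now applies with $\tau=L\varepsilon+o(1)\le\frac12+o(1)$. It gives a generator with
$$\operatorname{Tr}G_\theta\le8L^2\int|J|^2/\rho+o(1)\qquad\text{uniformly on }\Theta.$$
Since $\varepsilon\le1/2$, Proposition 1 gives $8L^2v(0)\le12L^2v(\theta)$. Choosing $J$ nearly optimal and then $h$ small yields $\operatorname{Tr}G_\theta\le13L^2v(\theta)$ for all $\theta\in\Theta$. ∎
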